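# A Short Proof of Matoušek's Theorem on Optimization with Few Violated Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matoušek proved that in a nondegenerate LP-type problem of fixed dimension $d$ with $n$ constraints, the best basis violated by at most $k$ constraints can be found by solving $O(k^d)$ subproblems. Under the usual assumptions on the primitive operations, this takes $O(nk^d)$ time. We prove this by a recursion of depth $d$ whose correctness follows from the pigeonhole principle. The proof needs no prior bound on the number of bases, no graph of bases, and no nondegeneracy. It also gives $O(nk^d)$ expected time for linear programming with $k$ violations in fixed dimension $d$, feasible or not. With a known dynamic data structure, it recovers Matoušek's bound for the smallest circle enclosing all but $k$ points.

## 1. Introduction

*Smallest Enclosing Circles.* A typical problem of the kind considered here is the following:

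> Among all circles that leave at most $k$ of $n$ given points in the plane outside, find one of least radius.

For small $k$, Matoušek [12] solved it in nearly linear time.

**Theorem 1.1** [12]. *For every fixed $\varepsilon>0$ and for $1\le k<n$, such a circle can be found in $O(n\log n+k^3n^\varepsilon)$ time.*

*LP-Type Problems.* Behind Theorem 1.1 stands the main theorem of [12], which concerns the LP-type problems of Sharir and Welzl [16]. Our purpose is to give a simpler proof of it. The terminology and the computational model are explained in Section 2.1.

**Theorem 1.2.** *Consider an LP-type problem $(H,w)$ of constant dimension $d$ with $n$ constraints, and let $1\le k<n$. A basis of least value among those violated by at most $k$ constraints can be found by solving $O(k^d)$ subproblems $(G,w)$ with $G\subseteq H$. Under the computational assumptions of Section 2.1, the total time is $O(nk^d)$.*

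In [12] the problem is required to be *nondegenerate*, meaning that distinct bases have distinct values. The proof there has two parts, and both use this hypothesis. First, a random sampling argument due to Clarkson and Shor [9] and Mulmuley [15] shows that only $O(k^d)$ bases have at most $k$ violators. Second, these bases are made into a directed graph, and an extremal argument shows that each can be reached from the optimum of $H$. The algorithm traverses this graph.

We replace both parts by one observation. Solve the problem, delete the basis found, and do this $k+1$ times. Either some deleted constraint belongs to the basis we seek, or one of the $k+1$ bases found is just as good. So we may guess an element of the desired basis among $O(k)$ constraints, protect it from deletion, and start again. After $d$ guesses nothing is left to guess, and the bound $O(k^d)$ is simply the size of the recursion tree.

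*Paper Overview and Further Results.* Section 2 contains the entire proof of Theorem 1.2. Section 3 is not needed for that proof. There we derive Theorem 1.1 and treat linear programming. As in [12], we exclude unbounded optima by working in $Q=[-K,\infty)^d$, where $K$ is a large, possibly symbolic, number.

**Problem 1.3.** The input consists of $n$ closed half-spaces in $\mathbb R^d$ and an integer $k$ with $1\le k<n$. Find the lexicographically first point of $Q$ that lies outside at most $k$ of them, or report that there is none.

**Theorem 1.4.** *For fixed $d$, Problem 1.3 can be solved in $O(nk^d)$ expected time. The half-spaces need not be in general position and need not have a common point.*

The general algorithm of [12] takes $O(nk^d)$ time if the half-spaces have a common point and $O(nk^{d+1})$ time otherwise. It is applied after a sequence of perturbations, which we do not need. In dimensions 2 and 3, and for the circle problem, Chan [4] has given specialized algorithms that improve on [12]. We claim no improvement on those.

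Two other general methods are known. One can branch on which element of the current basis to discard. The resulting tree has size exponential in $k$, and Chin *et al.* [7] obtain a polynomial bound by returning to the counting theorem of [12]. One can also solve many random subproblems, each retaining a constraint with probability about $1/k$ (see [11] for linear programming). This is simple, but it may miss the optimum, so it does not prove Theorem 1.2. As for degeneracy, Matoušek and Škovroň [14] showed that removing it may force the dimension to grow by a constant factor.

The ingredients of our argument have precedents. Agarwal *et al.* [1] handle outliers in approximate shape fitting by repeatedly peeling off a small set. Clarkson's algorithm [8] captures one new element of the optimal basis in each successful phase. Branching on the elements of a few disjoint sets is the step in the proof of the sunflower lemma of Erdős and Rado [10], and a related argument turns certificates into decision trees [3]. We have not found this combination applied to Theorem 1.2.

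## 2. LP-Type Problems

### 2.1. Definitions and Basic Properties

Let $H$ be a set of $n$ *constraints*. Let $w$ assign to each subset of $H$ a *value* in a linearly ordered set with least element $-\infty$. A constraint $h$ *violates* $G\subseteq H$ if $w(G\cup\{h\})>w(G)$. We write $V(G)$ for the set of all such $h$; it is disjoint from $G$. The pair $(H,w)$ is an *LP-type problem* if the following hold whenever $A\subseteq G\subseteq H$.

**Monotonicity.** $w(A)\le w(G)$.

**Locality.** If $w(A)=w(G)>-\infty$, then $V(G)\subseteq V(A)$.

A set $B$ is a *basis* if all its proper subsets have smaller value. In particular, $\emptyset$ is a basis, and no other basis can have value $-\infty$. The *level* of $B$ is $|V(B)|$. To *solve* $(G,w)$ is to find a *basis for* $G$, that is, a basis $B\subseteq G$ with $w(B)=w(G)$. The *dimension* $d$ is the largest size of a basis. We assume $d\ge1$, the case $d=0$ being trivial.

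For running times we use the same operations as the algorithm of [12]. Testing whether a constraint violates a basis and comparing the values of two bases take constant time. Solving a subproblem $(G,w)$ takes $O(n)$ time. The algorithm of [16] achieves this in expectation, given constant-time violation tests and basis changes and an initial basis. Our procedure makes no random choices of its own, so the time bound is a worst-case bound if the solver is deterministic, as in [6].

We need two standard consequences of the axioms.

**Lemma 2.1.** *Let $A,G\subseteq H$ with $w(A)>-\infty$.*

(i) *If $A\subseteq G$ and $w(A)=w(G)$, then $V(A)=V(G)$.*

(ii) *If $G\cap V(A)=\emptyset$, then $w(G)\le w(A)$.*

*Proof.* (i) One inclusion is locality. For the other, $h\in V(A)$ gives $w(G\cup\{h\})\ge w(A\cup\{h\})>w(A)=w(G)$.

(ii) Add the elements of $G$ to $A$ one at a time. While the value equals $w(A)$, the set of violators is $V(A)$ by (i), so the next element does not change the value. Hence $w(G)\le w(A\cup G)=w(A)$. □

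### 2.2. Finding the Minimum Basis of Level at Most $k$

*The Algorithm.* Fix an integer $s$ with $0\le s\le d$. For Theorem 1.2 we take $s=d$. We call $\mathrm{Search}(\emptyset)$, where the argument $F$ is the set of constraints guessed so far.

```
Search(F):
    if |F| = s: record a basis for F, and return
    G := H
    repeat k+1 times:
        find a basis B for G, and record it
        delete the elements of B \ F from G
    for every deleted constraint h: Search(F ∪ {h})
```

Each call makes at most $m=d(k+1)$ recursive calls, and each of these enlarges $F$ by one element. The number of subproblems solved, which is also the number of bases recorded, is therefore at most

$$
(k+1)(1+m+\dots+m^{s-1})+m^s\le 3m^s=O(k^s). \tag{1}
$$

**Lemma 2.2.** *Let $A$ be a nonempty basis of level at most $k$ with $|A|\le s$. Then some call $\mathrm{Search}(F)$ with $F\subseteq A$ records a basis $B$ with $w(B)=w(A)$ and $V(B)=V(A)$.*

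*Proof.* Among the calls with $F\subseteq A$, which include the initial call, choose one with $|F|$ largest. If $|F|=s$, then $F=A$ and the call records $A$.

Otherwise, the call deletes no element $h$ of $A$, since it would then go on to call $\mathrm{Search}(F\cup\{h\})$. Thus $A\subseteq G$ in all $k+1$ rounds.

The sets $B\setminus F$ deleted in these rounds are pairwise disjoint, and $|V(A)|\le k$. So in some round $B\setminus F$ misses $V(A)$. The set $F\subseteq A$ misses $V(A)$ too, and hence so does $B$. In that round, monotonicity and Lemma 2.1(ii) give

$$
w(A)\le w(G)=w(B)\le w(A).
$$

Both $A$ and $B$ are thus subsets of $G$ with the same value as $G$. Lemma 2.1(i) gives $V(B)=V(G)=V(A)$. □

*Proof of Theorem 1.2.* Run $\mathrm{Search}(\emptyset)$ with $s=d$, and add $\emptyset$ to the recorded bases. Compute the level of each with $n$ violation tests, and return one of least value among those of level at most $k$. By Lemma 2.2, every basis of level at most $k$ has a counterpart on the list with the same value and level, so the answer is correct. By (1), there are $O(k^d)$ subproblems and recorded bases, and each costs $O(n)$ time. □

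**Remark.** In a nondegenerate problem, $w(B)=w(A)$ means $B=A$. Lemma 2.2 and (1) then show that there are $O(k^s)$ bases of size at most $s$ and level at most $k$. Up to a factor depending on $d$, this is the counting theorem on which the original proof relies [12, Theorem 2.3(i)].

## 3. Geometric Applications

### 3.1. Linear Programming

*Proof of Theorem 1.4.* Let $H$ be the set of half-spaces. For $G\subseteq H$, let $w(G)$ be the lexicographically first point of $Q$ lying in all half-spaces of $G$, or $\infty$ if there is no such point. This is the standard LP-type formulation [13], [12, Section 2.1], and it satisfies our computational assumptions. Its dimension is at most $d+1$. A basis $B$ of finite value has at most $d$ elements, and its violators are the half-spaces not containing the point $w(B)$.

Suppose that the desired point $x$ exists. Let $G$ consist of the half-spaces containing $x$, and let $A$ be a basis for $G$. The point $w(A)=w(G)$ lies in all half-spaces of $G$ and does not come after $x$, so it equals $x$. Thus $A$ has level at most $k$ and size at most $d$.

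It therefore suffices to run the search to depth $s=d$, even if the dimension is $d+1$. (If the dimension is smaller than $d$, a larger depth does no harm.) Add $\emptyset$ to the list as before, and return the least finite value of a listed basis of level at most $k$. Every such value is an admissible point, and by Lemma 2.2 the point $x$ is among them if it exists. Each call has at most $(d+1)(k+1)$ children, so $O(k^d)$ subproblems are solved. □

### 3.2. Using a Dynamic Data Structure

Now let $H$ be a set of $n$ points in the plane. Let $w(G)$ be the radius of the smallest circle $C(G)$ enclosing $G$, with $w(\emptyset)=-\infty$. This LP-type problem has dimension at most 3. For a nonempty basis $B$, the circle $C(B)$ passes through all points of $B$, and $V(B)$ consists of the points outside it.

As in [12], we use a data structure of Agarwal and Matoušek [2] (see also [5]). It maintains a set $G\subseteq H$, initially $H$, under insertions and deletions, and it returns a basis for $G$ on request. Preprocessing followed by $N$ operations takes $O(n\log n+Nn^\varepsilon)$ time.

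Our argument does not need general position. If the implementation of the structure does, we may perturb the points infinitesimally. Since $w(G)$ depends continuously on the points, a set of at least $n-k$ points that is optimal after the perturbation is also optimal before it.

**Lemma 3.1.** *Given a nonempty basis $B$ and an integer $t\ge1$, we can list at least $t$ violators of $B$, or all of them if there are fewer, with $O(t)$ operations.*

*Proof.* Starting from $G=H$, repeatedly request a basis $B'$ for $G$, and list and delete the points of $B'\cap V(B)$. Stop once $t$ points are listed or $B'\cap V(B)$ is empty. In the latter case, $w(G)=w(B')\le w(B)$ by Lemma 2.1(ii). Since $B\subseteq G$, no violator of $B$ remains in $G$. Finally, reinsert the deleted points. □

*Proof of Theorem 1.1.* An optimal circle has the form $C(A)$, where $A$ is a basis of least value among those of level at most $k$. As $k<n$, the basis $A$ is nonempty. If $B$ is the basis given by Lemma 2.2, then $C(B)$ encloses $A$ and has radius $w(A)$, so $C(B)=C(A)$.

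Run the search with $s=3$, keeping $G$ in the data structure and reinserting the deleted points before recursing. This takes $O(k^3)$ operations. It remains to recognize the recorded circles of level at most $k$. Calls with $|F|\le1$ record $O(k^2)$ bases, and we test each nonempty one by Lemma 3.1 with $t=k+1$.

The other bases fall into $O(k^2)$ groups of size $O(k)$, one for each call $\mathrm{Search}(\{p,q\})$ together with its children. Since $F\subseteq A$ in Lemma 2.2, we need only examine the circles of the group that pass through $p$ and $q$. Sort them as $C_1,\dots,C_r$ by the position of their centers along the bisector of $pq$.

A point $x$ lies outside the circle through $p$ with center $c$ exactly when $|x-c|^2-|p-c|^2>0$. This expression is affine in $c$. Call $x$ *early* if the expression is nonincreasing along the bisector, and *late* otherwise. An early point lies outside an initial segment of the circles, and a late point outside a final segment.

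Let $a_i$ and $b_i$ count the early and the late points outside $C_i$. Then $a_i$ is nonincreasing and $b_i$ is nondecreasing. Hence

$$
I=\{i: a_i\le k\text{ and }b_i\le k\}
$$

is an interval, and it includes the index of every circle of level at most $k$.

Apply Lemma 3.1 to $C_i$ with $t=2k+1$. We obtain either all points outside $C_i$ or more than $k$ of one kind. In both cases we learn that $i\in I$, or that $a_i>k$ and $I$ lies to the right of $i$, or that $b_i>k$ and $I$ lies to the left. Binary search thus finds the ends of $I$, or shows that $I$ is empty, with $O(k\log(k+1))$ operations.

A point outside any $C_i$ with $i\in I$ is outside one of the two end circles. There are at most $4k$ such points, and we have listed them. We find the segment of each by binary search, and one sweep then gives the levels of all $C_i$ with $i\in I$.

We return the smallest circle of level at most $k$ encountered. In total we use $O(k^3\log(k+1))$ operations and as much additional time. The logarithm is absorbed by adjusting $\varepsilon$. □

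## 4. Discussion

The last section of [12] asks for an algorithm that copes with degeneracy directly, and Theorem 1.2 provides one. It also asks whether searching about $k^3$ bases can be avoided for infeasible linear programs in the plane. The proof of Theorem 1.4 searches $O(k^2)$.

The shorter proof has a worse dependence on $d$. We solve up to $3d^d(k+1)^d$ subproblems, whereas the traversal in [12] solves $O(d(k+1)^d)$ with an absolute constant. We have also not revisited the refinements in [12] that speed up linear programming in dimensions 2 to 4 by dynamic data structures.

For nondegenerate problems in which the value $-\infty$ does not occur, only $O(k^{d-1})$ bases have level exactly $k$ [12]. Our argument does not decide whether that many subproblems suffice to find the best of them.
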